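# Dynamic Pricing Without Losers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic pricing is called win–win when it raises both revenue and total consumers' surplus, but a total can hide many losers. We ask how much of its gain a firm can keep if no customer, whatever her arrival time and willingness to pay, may expect less surplus than under the best static price. We answer this question in the Gallego–van Ryzin model with smooth demand, a strictly concave revenue rate, and mild boundary conditions, as a scarce capacity $c$ and the horizon grow in proportion. The answer depends on whether the elasticity of demand at the market-clearing price is below or above 2. Below 2, protecting every customer has a bounded cost, and it suffices to price as if the deadline were a fixed time later. Above 2, the cost has order $\sqrt c$, the order of the entire gain from dynamic pricing, and we find its exact constant when prices may be randomized. In that case the revenue-maximizing policy slightly hurts almost every customer who is willing to pay the static price. This happens even for constant elasticity demand, where the policy maximizes total consumers' surplus.

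**Keywords:** dynamic pricing • revenue management • consumers' surplus • Pareto improvement • demand elasticity

## 1. Introduction

An airline, hotel, or theater that replaces a fixed price by dynamic prices must justify the change to its customers. Chen and Gallego (2019) provide a justification. In the standard model of selling a perishable inventory, they find that revenue-maximizing dynamic pricing often raises consumers' surplus relative to the best static price. For constant elasticity demand, it even maximizes that surplus.

These comparisons add up the surplus of customers who want different things. An early customer is almost sure to find the product in stock and cares about its price. A late customer with a high willingness to pay (WtP) cares mostly about availability. A manager or regulator may therefore want the stronger assurance that nobody is worse off in expectation. Can a firm give this assurance, using only anonymous posted prices, and still profit from dynamic pricing? How much must it give up?

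### 1.1. Contributions and Main Results

We call a policy *harmless* if every customer, given her arrival time and WtP, expects at least as much surplus as under the best static price. Suppose that demand satisfies Assumption 1 below, that capacity $c$ is scarce, and that the horizon grows in proportion to $c$. Dynamic pricing then earns order $\sqrt c$ more than the static price. Let $e_0$ be the elasticity of demand at the market-clearing price. We make three contributions.

First, we identify who gains from the revenue-maximizing policy. Among customers willing to pay the static price, almost all gain if $e_0<2$, and almost all lose if $e_0>2$. If WtP is unbounded, some customers lose in either case (Theorem 1).

Second, we determine the revenue cost of being harmless. It is $O(1)$ if $e_0<2$ (Theorem 2) and $O(\log c)$ if $e_0=2$. If $e_0>2$, it is asymptotic to an explicit positive multiple of $\sqrt c$ (Theorems 3 and 4). Our policies for $e_0\ge2$ are randomized.

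Third, we give two results for systems of any size. With at least two units, every static price is beaten by a harmless policy (Proposition 1). For convex demand and a static price between the unconstrained monopoly price and the market-clearing price, the gain has a simple ceiling. It is the revenue from selling the units that the static price would waste during the time that it would be sold out (Proposition 2).

Section 2 presents the model, Section 3 studies the revenue-maximizing policy, and Section 4 studies harmless policies. Section 5 treats nonconvex demand and social welfare. All proofs are in the appendix.

### 1.2. Literature Review

The model is due to Gallego and van Ryzin (1994), and the closest work is Chen and Gallego (2019). They show that the best static price almost never lies on the frontier of revenue and *total* surplus. They also raise the question of which customers benefit and examine it numerically. McAfee and te Velde (2008) prove that monopoly dynamic pricing is efficient under constant elasticity. Dupuis et al. (2015) assess the welfare effects of revenue management computationally. Williams (2022) estimates that dynamic airfares help early leisure travelers at the expense of late business travelers. We know of no earlier result on the cost of protecting every customer type in this model.

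A second stream compares pricing policies by revenue. In discrete time, Jasin (2014) shows that a self-correcting policy comes within a logarithmic term of the fluid bound. Wang and Wang (2022) show that re-solving comes within a constant of the optimal policy. Our Lemma 3 adapts Jasin's correction, and Lemma 5 uses a stopping argument like those in both papers. We show that constant loss is compatible with protecting every customer when $e_0<2$, whereas no harmless policy has loss $o(\sqrt c)$ when $e_0>2$. Xu and Hopp (2009) and Pang et al. (2015) study price trends with martingales. The square-root correction in Lemma 2 is a standard type of calculation; see Maglaras and Zeevi (2003) for a queueing analogue.

Reforms that leave nobody worse off have been studied for nonlinear tariffs (Willig 1978) and road tolls (Daganzo and Garcia 2000, Hall 2018). We use Waugh's (1944) observation that consumers benefit from price variation around a given mean. Work on fair pricing and allocation, such as Cohen et al. (2022) and Jaillet et al. (2024), compares customers with one another. We compare each customer's position before and after the change of policy.

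## 2. Dynamic Pricing and Individual Surplus

### 2.1. The Model

A firm sells $c$ units over $[0,T]$, with no salvage value. We write $t$ for elapsed time and $s$ for time-to-go. Customers arrive in a Poisson stream and buy if their WtP exceeds the current price, so price $p$ generates sales at rate $d(p)$.

Let $\bar p\le\infty$ be the choke price, with $d(\bar p)=0$. Let $P=d^{-1}$ be the inverse demand, $r(q)=qP(q)$ the revenue rate, and $e(p)=-pd'(p)/d(p)$ the elasticity. The following holds throughout.

**Assumption 1.** *Either $d$ is bounded and continuous on $[0,\bar p]$, or it has constant elasticity (CES): $d(p)=ap^{-b}$ with $b>1$. On $(0,\bar p)$, it is three times continuously differentiable with $d'<0$. Moreover, $r''<0$, and $\liminf_{p\to\infty}e(p)>1$ if $\bar p=\infty$.*

This covers CES, exponential, linear, and logit demand. Let $\hat q$ maximize $r$, with $\hat q=\infty$ for CES demand.

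A policy is a nonanticipating, possibly randomized, price process $p_t$. We write $q_t=d(p_t)$ for the sales rate, $N_t$ for cumulative sales, and $X_t=c-N_t$ for inventory. Once the stock is gone, $p_t=\bar p$. Expected revenue is $\mathbb E\int_0^T r(q_t)\,dt$.

The optimal revenue $V(s,x)$ with $x$ units satisfies

$$
\partial_sV(s,x)=H(\Delta V(s,x)),\qquad H(\nu)=\max_q\{r(q)-\nu q\},\tag{1}
$$

where $\Delta V(s,x)=V(s,x)-V(s,x-1)$ and $V(0,x)=V(s,0)=0$. The maximizer $q^*(s,x)\le\hat q$ is the optimal sales rate, and it is nondecreasing in $x$. These facts are due to Gallego and van Ryzin (1994) and, for CES demand, McAfee and te Velde (2008). We write $p^*=P(q^*)$.

### 2.2. Harmless Policies

A customer who arrives at time $t$ with WtP $v$ expects surplus $u(t,v)=\mathbb E(v-p_t)^+$. Under a static price $p_f\in(0,\bar p)$ with rate $q_f=d(p_f)$, this is

$$
u_f(t,v)=A(t)(v-p_f)^+,\qquad A(t)=\mathbb P(\mathrm{Pois}(q_ft)<c).
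$$

**Definition 1.** A policy is *harmless at $t$* if $u(t,v)\ge u_f(t,v)$ for all $v\in(0,\bar p)$. It is *harmless* if this holds at every $t\in[0,T]$.

The definition allows no error term, however unlikely a static stockout may be. It has a convenient equivalent form, in which $0\cdot\infty=0$.

**Lemma 1.** *A policy is harmless at $t$ if and only if there is a random variable $\omega\in[0,1]$ with*

$$
\mathbb E\omega\ge A(t)\qquad\text{and}\qquad \mathbb E[\omega(p_t-p_f)]\le0.\tag{2}
$$

*In that case one can take $\mathbb E\omega=A(t)$.*

Lemma 1 says that the cheapest fraction $A(t)$ of the price distribution must have mean at most $p_f$. The firm is free to choose the rest.

Let $V_f$ be the static revenue. Define the static policy's expected sold-out time and leftover inventory by

$$
\tau=\int_0^T(1-A(t))\,dt,\qquad \ell=c-q_f(T-\tau).
$$

Then $V_f=(T-\tau)r(q_f)$.

**Proposition 1.** *Fix any static price $p_f\in(0,\bar p)$. If $c\ge2$, some nonrandomized harmless policy earns more than $V_f$. If $c=1$, $d$ is convex, and $\bar p=\infty$, no harmless policy does.*

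With two or more units, the firm can surcharge the last unit and discount the one before it. Near the deadline, this improves availability without raising the mean price. The next result limits the gain from any harmless scheme.

**Proposition 2.** *If $d$ is convex and $c/T\le q_f\le\hat q$, every harmless policy earns at most $V_f+\tau\,r(\ell/\tau)$.*

The second term is the revenue from selling $\ell$ units at a steady rate over a period of length $\tau$.

### 2.3. The Static Price in Large Systems

From now on, $p_f$ is a revenue-maximizing static price, and $\tilde V$ is the supremum of revenue over harmless policies. We fix $q_0\in(0,\hat q)$, set $T=c/q_0$, and let $c\to\infty$. The market-clearing price is $p_0=P(q_0)$, and $e_0=e(p_0)>1$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define

$$
z=\Phi^{-1}(1-1/e_0),\qquad L(y)=\phi(y)-y(1-\Phi(y)).
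$$

Thus $L(z)=\phi(z)-z/e_0>0$ and $L(-z)=L(z)+z$. The sign of $z$ is that of $e_0-2$.

**Lemma 2.** *We have $A(T)\to1/e_0$ and*

$$
q_fT=c+z\sqrt c+O(1),\qquad p_f=p_0-\frac{p_0z}{e_0\sqrt c}+O(1/c),
$$

$$
\ell=L(z)\sqrt c+O(1),\qquad q_0\tau=L(-z)\sqrt c+O(1),
$$

$$
V(T,c)-V_f=p_0\phi(z)\sqrt c+O(\log c).
$$

Lemma 2 explains why the threshold is 2. The best static price sells out with probability about $1-1/e_0$. When this exceeds one half, the static price must lie below the market-clearing price. Early customers then enjoy a discount, and late customers bear the resulting stockouts.

## 3. Who Loses from Dynamic Pricing?

Let $u^*$ be the expected surplus under the revenue-maximizing policy.

**Theorem 1.** *(i) For fixed $\alpha\in[0,1)$ and $v\in(p_0,\bar p)$,*

$$
\sqrt c\,\big(u^*(\alpha T,v)-u_f(\alpha T,v)\big)\longrightarrow-\frac{p_0z}{e_0}.
$$

*Among customers with WtP above $p_f$, the fraction who strictly gain tends to one if $e_0<2$, and the fraction who strictly lose tends to one if $e_0>2$.*

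*(ii) If $\bar p=\infty$, then for every $e_0$ and all large $c$, the revenue-maximizing policy is not harmless.*

Consider CES demand with $b>2$. Under any policy, total consumers' surplus equals revenue divided by $b-1$ (Chen and Gallego 2019, Proposition 7). The firm's policy is therefore the best possible one for consumers as a group. Yet almost all customers willing to pay the static price would vote to keep it. Each loses only order $c^{-1/2}$, and these losses are outweighed by the gains of a small group of late customers.

## 4. When Can Everyone Win?

### 4.1. Elasticity Below Two

When $e_0<2$, any losers arrive just before the deadline, and a small change protects them.

**Theorem 2.** *Suppose that $e_0<2$. There is a constant $B$, independent of $c$, such that for all large $c$:*

*(i) the revenue-maximizing policy is harmless at every $t\le T-B$;*

*(ii) the policy $p_t=p^*(T+B-t,X_{t-})$ is harmless and earns $V(T,c)-O(1)$.*

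The firm can thus keep its existing pricing algorithm and give it a slightly later deadline. Doing so holds back a bounded expected number of units for last-minute customers.

### 4.2. Elasticity at or Above Two

When $e_0>2$, the firm must preserve the early customers' discount. Define

$$
h_0=q_0\,L(z)/L(-z).
$$

This is the limit of $\ell/\tau$, and it is at most $q_0$ when $e_0\ge2$.

**Theorem 3.** *Suppose that $e_0\ge2$. For all large $c$, there is a randomized harmless policy that earns*

$$
V_f+P(h_0)L(z)\sqrt c+O(\log c).\tag{3}
$$

*If $e_0=2$, it follows that $V(T,c)-\tilde V=O(\log c)$. If $e_0>2$ and $d$ is convex, then $\tilde V$ is given by (3), and*

$$
\frac{\tilde V-V_f}{V(T,c)-V_f}\longrightarrow\gamma=\frac{P(h_0)}{p_0}\cdot\frac{L(z)}{\phi(z)}\in(0,1).
$$

The policy draws in advance a simulated time at which a static seller would run out. It charges about $p_f$ before that time and about $P(h_0)$ afterward. Small price adjustments keep the real inventory on course. In distribution, customers face the high price only when the static seller would have turned them away.

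### 4.3. Common Demand Functions

Table 1 evaluates $\gamma$, the share of the gain that a harmless firm can keep. With $k=L(-z)/L(z)$, the ratio $P(h_0)/p_0$ equals $k^{1/e_0}$ for CES demand, $1+(\log k)/e_0$ for exponential demand, and $1+(1-1/k)/e_0$ for linear demand.

**Table 1.** Limiting Share of the Gain from Dynamic Pricing That Can Be Kept Without Losers

| Demand | $e_0\le2$ | $e_0=3$ | $e_0=5$ | $e_0=10$ |
|---|---|---|---|---|
| CES | 1 | 0.87 | 0.61 | 0.38 |
| Exponential | 1 | 0.82 | 0.57 | 0.36 |
| Linear | 1 | 0.74 | 0.47 | 0.30 |

## 5. Extensions

### 5.1. Nonconvex Demand

If demand is not convex, varying the price around a fixed mean can reduce sales. The firm may then save inventory for late customers without hurting early ones. This can change the constant, but it does not move the threshold.

Let $\nu_0=r'(q_0)$, and define the gaps between $r$ and $d$ and their tangents:

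$$
D(q)=r(q_0)+\nu_0(q-q_0)-r(q),\qquad g(p)=q_0+d'(p_0)(p-p_0)-d(p).
$$

With $p$ ranging over $(0,\bar p)$ and $\inf\emptyset=\infty$, set

$$
\bar\nu=\nu_0+\inf_{p:\,g(p)>0}\frac{D(d(p))}{g(p)},\qquad \Gamma(\nu)=\nu L(z)+\frac{H(\nu)L(-z)}{q_0}.
$$

Here $\bar\nu$ is the lowest cost of saving a unit through price variation.

**Theorem 4.** *If $e_0>2$, then*

$$
\frac{\tilde V-V_f}{\sqrt c}\longrightarrow\Gamma\big(\min\{\bar\nu,r'(h_0)\}\big)\in\big(0,\;p_0\phi(z)\big).
$$

*In particular, $V(T,c)-\tilde V=\Theta(\sqrt c)$.*

### 5.2. Social Welfare

Welfare accrues at rate $U(q)=\int_0^qP(y)\,dy$. Chen and Gallego (2019) show that scarcity nearly aligns the objectives of the firm and a planner. For convex demand with $e_0>2$, the alignment persists when both must protect every customer.

**Proposition 3.** *If $d$ is convex and $e_0>2$, the policy of Theorem 3 maximizes welfare among harmless policies to within $O(\log c)$. That maximum is $\Theta(\sqrt c)$ below the maximum over all policies.*

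## 6. Conclusion and Future Research

In large systems with scarce capacity, a firm can protect every customer and keep essentially all of its gain from dynamic pricing exactly when $e_0\le2$. Equivalently, its best static price must sell out at most half of the time in the limit. A rise in total consumers' surplus does not reveal which case applies.

Three questions remain.

- **The boundary case.** At $e_0=2$, we prove that the cost is $O(\log c)$ but do not determine whether it is bounded.
- **Strategic customers.** Our customers cannot choose when to buy. If they could, the comparison would have to account for their response.
- **Networks.** With shared resources, protecting the buyers of one product uses inventory that could protect the buyers of another.

## Appendix. Proofs

The letters $C$ and $\kappa$ denote positive constants, independent of $c$ and $t$, that may change from line to line. At any fixed time, $X_{t-}=X_t$ almost surely. Since $r(q)\le H(\nu)+\nu q$,

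$$
V(s,x)\le sH(\nu)+\nu x\qquad(\nu>0).\tag{4}
$$

### A.1. Systems of Any Size

**Proof of Lemma 1.** If (2) holds and $v\ge p_f$, then

$$
\mathbb E(v-p_t)^+\ge\mathbb E[\omega(v-p_t)]\ge A(t)(v-p_f).
$$

The converse is the usual quantile formula for a tail mean (see Rockafellar and Uryasev 2000). Let $v\in[0,\bar p]$ be the smallest value with $\mathbb P(p_t\le v)\ge A(t)$.

If $v<\infty$, take $\omega=1$ on $\{p_t<v\}$ and $\omega=0$ on $\{p_t>v\}$, and choose its value on $\{p_t=v\}$ so that $\mathbb E\omega=A(t)$. Harmlessness extends to finite endpoints by continuity. Hence $\mathbb E[\omega(v-p_t)]=\mathbb E(v-p_t)^+\ge A(t)(v-p_f)$, which gives (2).

If $v=\infty$, take $\omega=\mathbf 1\{p_t<\infty\}$, so that $\mathbb E\omega\le A(t)$. For every $y\ge p_f$,

$$
y\,\mathbb E\omega-\mathbb E[\omega\min(p_t,y)]\ge A(t)(y-p_f).
$$

Letting $y\to\infty$ gives first $\mathbb E\omega=A(t)$ and then $\mathbb E[\omega p_t]\le A(t)p_f$. ∎

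**Proof of Proposition 1.** Let $c\ge2$, and let $a_x(t)$ be the static probability of inventory $x$. Choose $t_0\in(0,T)$ with $q_f(T-t_0)\le1/4$. For small $\epsilon>0$ and $t\in[t_0,T]$, charge

$$
p_f+\frac{\epsilon}{a_1(t)}\ \text{ at inventory }1,\qquad p_f-\frac{\epsilon+\epsilon^{3/2}}{a_2(t)}\ \text{ at inventory }2.
$$

Charge $p_f$ at all other times and positive inventory levels.

Let $\delta_x(t)=O(\epsilon)$ be the resulting change in $a_x(t)$, and put $k=-d'(p_f)>0$. State 2 has the same inflow and a higher exit rate, so $\delta_2\le0$. Uniformly on $[t_0,T]$, the forward equations give

$$
\dot\delta_1=q_f\delta_2-q_f\delta_1+2k\epsilon+o(\epsilon),\qquad \dot\delta_0=q_f\delta_1-k\epsilon+o(\epsilon).
$$

Thus $q_f\delta_1\le k\epsilon/2+o(\epsilon)$, and $\delta_0(t)\le-k\epsilon(t-t_0)/3$.

On this interval, $\omega=\mathbf 1\{X_t>0\}$ satisfies $\mathbb E\omega\ge A(t)$ and $\mathbb E[\omega(p_t-p_f)]=-\epsilon^{3/2}+O(\epsilon^2)<0$. The policy is therefore harmless. Its expected revenue rate changes by $-\delta_0(t)r(q_f)+O(\epsilon^{3/2})$, which has a positive integral for small $\epsilon$.

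Now let $c=1$, $d$ be convex, and $\bar p=\infty$. For a harmless policy, Lemma 1 and Jensen's inequality give $\mathbb Eq_t\ge A(t)q_f$. Hence

$$
\mathbb P(X_t>0)=1-\int_0^t\mathbb Eq_w\,dw\le A(t).
$$

The reverse inequality holds because $\omega$ vanishes when $p_t=\infty$. So $\mathbb P(X_t>0)=A(t)$, and $\mathbb Eq_t=A(t)q_f$ for almost every $t$. Concavity gives $\mathbb Er(q_t)\le A(t)r(q_f)$ at those times. ∎

**Proof of Proposition 2.** Put $h=\ell/\tau$. Since $c\le q_fT$, we have $h\le q_f$, so $\nu=r'(h)\ge0$. The concave function $f(q)=r(q)-\nu q$ is maximized at $h$ and decreases thereafter.

Take $\omega$ from Lemma 1 with $\mathbb E\omega=A(t)$. Since $d$ is convex and decreasing, $\mathbb E[\omega q_t]\ge A(t)q_f$. Jensen's inequality then gives

$$
\mathbb Ef(q_t)\le A(t)f(q_f)+(1-A(t))f(h).
$$

Integrate, and add $\nu\,\mathbb E\int_0^Tq_t\,dt\le\nu c=\nu\big((T-\tau)q_f+\tau h\big)$. Revenue is at most $(T-\tau)r(q_f)+\tau r(h)$. ∎

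### A.2. Tracking a Sales Plan

Fix $0<\eta\le\delta$ and $3\delta<\Lambda<d(0)$, and put $S=T+\log T$. A *plan* is a function $\lambda:[0,S]\to[2\delta,\Lambda-\delta]$ with integral $c$. Define

$$
Z_t=\int_0^t\frac{dN_w-q_w\,dw}{S-w},\qquad \rho=\inf\{t\le T:|Z_t|\ge\delta\}.
$$

The *tracking policy* uses $q_t=\lambda_t-Z_{t-}$ up to time $\rho$. Afterward it uses $q_t=\eta$ while stock lasts.

**Lemma 3.** *For large $T$, uniformly over plans and $t\le T$:*

*(a) If $f$ is twice continuously differentiable on $[\eta,\Lambda]$, then*

$$
\big|\mathbb E[f(q_t);X_t>0]-f(\lambda_t)\big|\le C/(S-t).
$$

*The constant depends only on $\delta$, $\Lambda$, and bounds on $f$, $f'$, and $f''$.*

*(b) If $c=q_0T$ and $\eta$ is small enough in terms of $\delta,\Lambda,q_0$, then $\mathbb P(X_t=0)\le c^{-2}(t/T)^c$.*

**Proof.** Up to time $\rho$, we have $d[(S-t)Z_t]=dN_t-\lambda_t\,dt$ and $|Z_t|\le\delta+1/(S-t)$. Therefore

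$$
X_t=\int_t^S\lambda_w\,dw-(S-t)Z_t\ge\delta(S-t)-1\ge\delta(S-t)/2.\tag{5}
$$

The stopped martingale $Z_{t\wedge\rho}$ is bounded by $2\delta$. It has mean zero and variance at most $\Lambda/(S-t)$. Hence $\mathbb P(\rho\le t)$, $|\mathbb E[Z_t;\rho>t]|$, and $\mathbb E[Z_t^2;\rho>t]$ are all at most $C/(S-t)$. Taylor's theorem proves (a).

By (5), a stockout by time $t$ requires $\rho\le t$. Suppose first that $t\ge T/2$. Given the history at $\rho$, put $n=X_\rho$. Using $n!\ge(n/3)^n$ and (5), the conditional stockout probability is at most

$$
\frac{(\eta(S-\rho))^n}{n!}\le(6\eta/\delta)^{\delta(S-t)/2}\le T^{-J}\exp(-J(T-t)),
$$

where $J=\max\{3,2q_0\}$ and $\eta$ is small. This suffices because $(t/T)^c\ge\exp(-2q_0(T-t))$.

If $t<T/2$, a stockout requires at least $\delta T/4$ sales at rate $\eta$. The joint density of the $c$ sale times is at most the product of their intensities. Integrating over ordered times gives

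$$
\mathbb P(X_t=0)\le\Lambda^c(\eta/\Lambda)^{\delta T/4}\frac{t^c}{c!}\le\Big[\frac{3\Lambda}{q_0}(\eta/\Lambda)^{\delta/(4q_0)}\Big]^c(t/T)^c.
$$

For small $\eta$, the bracket is at most $1/2$. ∎

Apply part (a) with horizon $s$, inventory $x$, a constant plan, and $f=r$. Together with (4) for $\nu=r'(x/s)$, this gives

$$
0\le s\,r(x/s)-V(s,x)\le C\log s\tag{6}
$$

for large $s$, uniformly for $x/s$ in a compact subset of $(0,\hat q)$.

### A.3. The Static Price

**Proof of Lemma 2.** A static rate $q$ earns

$$
P(q)\,\mathbb E\min\{\mathrm{Pois}(qT),c\}\le\min\{Tr(q),cP(q)\},
$$

while $q_0$ earns at least $p_0(c-\sqrt c)$. The function $r$ is concave with $r'(q_0)>0$, and $P$ is decreasing with $P'(q_0)<0$. It follows that $\mu=q_fT=c+O(\sqrt c)$, and hence $\ell=O(\sqrt c)$.

The first-order condition is $\mu A(T)=(c-\ell)/e(p_f)$, so $A(T)=1/e_0+O(c^{-1/2})$. The Berry–Esseen theorem now gives $\mu=c+z\sqrt c+O(1)$, and expanding $P$ gives the formula for $p_f$. By Stirling's formula,

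$$
\ell=(c-\mu)A(T)+\mu\,\mathbb P(\mathrm{Pois}(\mu)=c-1)=L(z)\sqrt c+O(1).
$$

The formula for $\tau$ follows from $q_f\tau=\ell+\mu-c$. Finally, $V_f=p_f(c-\ell)=p_0c-p_0\phi(z)\sqrt c+O(1)$, while $V(T,c)=p_0c-O(\log c)$ by (6). ∎

Stirling's formula also gives $\mathbb P(\mathrm{Pois}(\mu)=c)\ge\kappa/\sqrt c$. Therefore, for all $t\le T$,

$$
1-A(t)\ge\mathbb P(\mathrm{Pois}(q_ft)=c)\ge\frac{\kappa}{\sqrt c}\,(t/T)^c\exp(q_f(T-t)).\tag{7}
$$

### A.4. The Revenue-Maximizing Policy

Let $m(q)=r(q)-qr'(q)$, with $m(0)=0$. On $(0,\hat q]$, we have $0\le m\le r$ and $m'>0$. By (1),

$$
M(s,x):=\partial_sV(s,x)=m(q^*(s,x)).
$$

**Lemma 4.** *Under the optimal policy for horizon $S$, the process $M(S-t,X_t)$, $t<S$, is a martingale. Moreover,*

$$
q^*(s,x)=x/s+O(\log s/s)
$$

*as $s\to\infty$, uniformly for $x/s$ in a compact subset of $(0,\hat q)$.*

**Proof.** Differentiating (1) gives

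$$
\partial_sM(s,x)=q^*(s,x)\big(M(s,x-1)-M(s,x)\big).
$$

This is the backward equation, so the process is a martingale. (This is the stochastic form of the constancy of the Hamiltonian.)

Start from $(s,x)$ and put $y=x/s$. Let $D_y(q)=r(y)+r'(y)(q-y)-r(q)\ge0$. Then

$$
s\,r(y)-V(s,x)=r'(y)\,\mathbb EX_s+\mathbb E\int_0^sD_y(q_t)\,dt.
$$

By (6), both terms on the right are $O(\log s)$.

For $0\le q\le\hat q$, we have $|m(q)-m(y)-m'(y)(q-y)|\le CD_y(q)$. Near $y$, this follows from Taylor's theorem and $r''<0$. Away from $y$, the left side is at most $C(1+q)$, while $D_y(q)\ge\kappa(1+q)$.

The martingale property gives $sM(s,x)=\mathbb E\int_0^sm(q_t)\,dt$. Also, $\mathbb E\int_0^s(q_t-y)\,dt=-\mathbb EX_s$. Hence $m(q^*(s,x))=m(y)+O(\log s/s)$, and the claim follows because $m'>0$. ∎

Fix $\delta>0$ with $[q_0-2\delta,q_0+2\delta]\subset(0,\hat q)$. Run the optimal policy from any state $(S,c)$ with $|c/S-q_0|\le\log S/S$. In this subsection, let

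$$
Y_t=\frac{X_t}{S-t},\qquad \rho=\inf\{t:|Y_t-q_0|\ge\delta\},\qquad G_t=\{\rho>t\}.
$$

**Lemma 5.** *There are $s_0,C,\kappa$, depending only on $d,q_0,\delta$, such that the following hold whenever $s=S-t\ge s_0$:*

*(a) $\mathbb P(G_t^c)\le2\exp(-\kappa s)$, and $|q_t-q_0|\le2\delta$ on $G_t$.*

*(b) $|\mathbb E[p_t-p_0;G_t]|\le C(1/s+\log S/S)$.*

*(c) If $s\le S/2$, then $\mathbb E[|p_t-p_0|;G_t]\ge\kappa/\sqrt s$.*

*(d) If $X_t>0$, then $p_t\le Cs$.*

**Proof.** Put $Z_t=\int_0^{t\wedge\rho}(dN_w-q_w\,dw)/(S-w)$. By Lemma 4,

$$
Y_{t\wedge\rho}=\frac cS-Z_t+\int_0^{t\wedge\rho}\frac{Y_w-q_w}{S-w}\,dw=q_0-Z_t+O(\log s/s).
$$

In particular, $Z_t$ is bounded, and $G_t^c$ implies $|Z_t|\ge\delta/2$. On $G_t$, Lemma 4 gives $|q_t-q_0|\le2\delta$ and

$$
q_t=q_0-Z_t+O(\log s/s).\tag{8}
$$

We use Bernstein's inequality (van de Geer 1995, Lemma 2.1). A martingale starting at zero, with jumps bounded by $j$ and predictable variation at most $\sigma^2$, satisfies $\mathbb P(|Z_t|\ge a)\le2\exp(-a^2/(2\sigma^2+2aj))$. Here $j=1/s$ and $\sigma^2=C/s$. This proves (a). Integrating the tail bound also gives $\mathbb EZ_t^4\le C/s^2$.

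By Lemma 4, the martingale $M$ stopped at $t\wedge\rho$ is bounded by a constant. Optional stopping and (a) give

$$
\mathbb E[m(q_t)-m(q_0);G_t]=O(\log S/S+\exp(-\kappa s)).
$$

Also, $\mathbb E[(q_t-q_0)^2;G_t]=O(1/s)$ by (8). Part (b) follows from the expansion

$$
P(q)-p_0=\frac{P'(q_0)}{m'(q_0)}\big(m(q)-m(q_0)\big)+O((q-q_0)^2).
$$

If $s\le S/2$, then $\mathbb EZ_t^2\ge(q_0-2\delta)\mathbb P(G_t)(1/s-1/S)\ge\kappa/s$. Hölder's inequality gives

$$
\mathbb E|Z_t|\ge\frac{(\mathbb EZ_t^2)^{3/2}}{(\mathbb EZ_t^4)^{1/2}}\ge\frac{\kappa}{\sqrt s}.
$$

The contribution of $G_t^c$ is exponentially small, so (8) proves (c).

Part (d) is immediate if $\bar p<\infty$. Otherwise, the first-order condition and (4) give

$$
p_t(1-1/e(p_t))=\Delta V(s,X_t)\le V(s,1)\le sH(1)+1.
$$

At high prices, $1-1/e(p)$ is bounded away from zero by Assumption 1. ∎

**Proof of Theorem 1.** (i) Take $S=T$ and choose $\delta$ so that $P(q_0-2\delta)<v$. Lemma 5(a,b) gives $u^*(\alpha T,v)=v-p_0+O(\log c/c)$. Since $1-A(\alpha T)$ is exponentially small, the limit follows from Lemma 2.

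Among customers with WtP above $p_f$, the variable $\alpha$ is uniform and $v$ has density $-d'(v)/q_f$. Since $p_f\to p_0$, dominated convergence gives the claims about fractions.

(ii) The martingale property and monotonicity in $x$ give

$$
\mathbb P(X_t>0)\le M(T,c)/M(T-t,1).
$$

As $t\uparrow T$, the denominator $H(V(T-t,1))$ tends to $\sup r>r(q_0)$. As $c\to\infty$, the numerator tends to $m(q_0)=r(q_0)/e_0$. Since $A(T)\to1/e_0$, we have $\mathbb P(X_t>0)<A(t)$ for all large $c$ and all $t$ sufficiently close to $T$. At such times, $u^*(t,v)\le v\,\mathbb P(X_t>0)<u_f(t,v)$ for large $v$. ∎

**Proof of Theorem 2.** We choose a constant $K$, then $B\ge s_0$, and then take $c$ large. Run the optimal policy for a horizon $S\in\{T,T+B\}$. Lemma 5 applies with constants independent of $B$. Both harmlessness claims follow if we verify (2) for all $t\le S-B$.

Put $\sigma=T-t$ and $s=S-t\ge\max\{\sigma,B\}$. Since $z<0$, Lemma 2 gives $p_f-p_0\ge a/\sqrt c$ for some $a>0$.

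*Case 1: $\sigma\ge K\sqrt c$.* Take $\omega=\mathbf 1\{X_t>0\}$. By Lemma 5(a,b,d), we have $\mathbb E\omega\ge1/2$ and

$$
\mathbb E[\omega(p_t-p_f)]\le\frac{C}{K\sqrt c}+O\Big(\frac{\log c}{c}\Big)-\frac{a}{2\sqrt c}.
$$

Fix $K$ large enough to make this negative for large $c$. It remains to show that $\mathbb P(X_t=0)\le1-A(t)$.

Suppose first that $\sigma\le\epsilon T$, where $0<\epsilon\le1/2$. We have $\log(1-y)\ge-y-y^2$ on $[0,1/2]$ and $q_f\to q_0$. So (7) yields

$$
1-A(t)\ge\kappa c^{-1/2}\exp(-2q_0\epsilon\sigma).
$$

Fix $\epsilon$ so that $2q_0\epsilon$ is below the exponent constant in Lemma 5(a). Since $\sigma\ge K\sqrt c$, the right side then exceeds $\mathbb P(G_t^c)\ge\mathbb P(X_t=0)$ for large $c$.

Now suppose that $\sigma>\epsilon T$. For any small fixed $\zeta>0$ and all large $c$,

$$
q^*(s',x)\le x/s'+\zeta\qquad(x\le c,\ \epsilon T\le s'\le S).
$$

Indeed, $x/s'$ is bounded, and Lemma 4 covers $\zeta/3\le x/s'\le\hat q-\zeta$. Monotonicity in $x$ covers smaller ratios, and $q^*\le\hat q$ covers larger ones.

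With $k=\lceil\zeta S\rceil$, the sales rate is therefore at most $(x+k)/s'$. This is the death rate, after $c-x$ deaths, in a population of $c+k$ individuals with independent lifetimes uniform on $[0,S]$. Coupling the two counting processes gives

$$
\mathbb P(X_t=0)\le\mathbb P(\mathrm{Bin}(c+k,t/S)\ge c)\le\binom{c+k}{c}(t/T)^c.
$$

For small $\zeta$, the binomial coefficient is at most $\exp(\epsilon c/2)$. Since $q_f\sigma\ge(1-o(1))\epsilon c$, inequality (7) completes this case.

*Case 2: $\sigma<K\sqrt c$.* By the central limit theorem,

$$
A(t)\le A(T-K\sqrt c)\to\Phi(Kq_0-z)<1.
$$

Thus $A(t)\le1-2\beta$ for some $\beta>0$ independent of $B$. Take

$$
\omega=\mathbf 1_{G_t}\big(1-\beta\mathbf 1\{p_t>p_0\}\big).
$$

For large $B$, Lemma 5(a) gives $\mathbb E\omega\ge1-2\beta$. Since $s\le K\sqrt c+B$, we have $s\le S/2$ and $\log S/S\le1/s$ for large $c$. Lemma 5(b,c) then gives

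$$
\begin{aligned}
\mathbb E[\omega(p_t-p_0)]&=(1-\beta/2)\,\mathbb E[p_t-p_0;G_t]-(\beta/2)\,\mathbb E[|p_t-p_0|;G_t]\\
&\le\frac{2C}{s}-\frac{\beta\kappa}{2\sqrt s}.
\end{aligned}
$$

This is negative for all $s\ge B$ when $B$ is large. Since $p_f>p_0$, (2) holds.

*Revenue.* With $S=T+B$, the policy earns $V(S,c)-\mathbb EV(B,X_T)$ by time $T$. By (4), this is at least $V(T,c)-BH(1)-\mathbb EX_T$. The process $Y$ has no upward jumps, so

$$
X_T\le X_{T\wedge\rho}\le(q_0+\delta)\big(S-(T\wedge\rho)\big).
$$

By Lemma 5(a), the last factor has expectation at most $B+2/\kappa$. ∎

### A.5. Elasticity at or Above Two

**Proof of Theorem 3.** Choose $\delta$ and $\Lambda$ with $2\delta<h_0$ and $q_0+\delta<\Lambda<d(0)$. Choose $\eta$ as in Lemma 3(b), and put $S=T+\log T$.

*The plan.* Independently of demand, draw the time $\Theta$ of the $c$th event of a Poisson process with rate $q_f$. Thus $\mathbb P(\Theta\le t)=1-A(t)$. Also toss an independent coin with success probability $1-1/c$. Set $\theta=\Theta$ if the coin succeeds and $T-c^{2/3}\le\Theta\le T$. Otherwise set $\theta=T$. Then

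$$
\mathbb P(\theta<t)\le(1-1/c)(1-A(t))\qquad(t\le T).\tag{9}
$$

We have $\tau=\mathbb E(T-\Theta)^+$. By Lemma 2 and a Chernoff bound, $T\,\mathbb P(\Theta<T-c^{2/3})\to0$. Hence $\tau':=\mathbb E(T-\theta)=\tau+o(1)$. Also, $\operatorname{Var}\theta\le\mathbb E(T-\Theta)^2=O(c)$.

For a constant $K$ chosen below, define

$$
\lambda_t=q_f\mathbf 1\{t\le\theta\}+h\mathbf 1\{t>\theta\}+\xi\mathbf 1\{t\le T/2\}+\frac{K\,\mathbf 1\{t\le T\}}{S-t},\tag{10}
$$

where

$$
h=\frac{c-q_f(T-\tau')-K\log(S/\log T)}{\tau'+\log T},\qquad \xi=\frac{2(q_f-h)(\mathbb E\theta-\theta)}{T}.
$$

These choices make $\int_0^S\lambda_t\,dt=c$ for every $\theta$. By Lemma 2, $h=h_0+O(\log c/\sqrt c)$. Moreover, $|\xi|=O(c^{-1/3})$, $\mathbb E\xi=0$, and $\mathbb E\xi^2\le C/S$, where $C$ does not depend on $K$ once $c$ is large. Thus $\lambda$ is a plan for large $c$. Given $\theta$, we use its tracking policy.

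*Harmlessness.* Take $\omega=\mathbf 1\{t\le\theta,\ X_t>0\}$. Lemma 3(b) and (7) give $\mathbb P(X_t=0)\le(1-A(t))/c$. Together with (9), this yields $\mathbb E\omega\ge A(t)$.

Apply Lemma 3(a), conditionally on $\theta$, to $f=P-p_f$:

$$
\mathbb E[\omega(p_t-p_f)]\le\mathbb E\Big[P(\lambda_t)-p_f+\frac{C}{S-t};\ t\le\theta\Big].
$$

Let $k=\min_{[\eta,\Lambda]}|P'|>0$. If $T/2<t\le\theta$, then $P(\lambda_t)-p_f\le-kK/(S-t)$. If $t\le T/2$, then $t\le\theta$ surely, and Taylor's theorem gives

$$
\mathbb EP(\lambda_t)-p_f\le-\frac{kK}{S-t}+C\,\mathbb E\xi^2\le\frac{C-kK}{S-t}.
$$

The constants do not depend on $K$, so a large $K$ ensures (2) at every time.

*Revenue.* By Lemma 3(a), revenue is $\int_0^T\mathbb Er(\lambda_t)\,dt+O(\log c)$. The last term of (10) changes this integral by $O(\log c)$. The mean-zero term changes it by $O(T\,\mathbb E\xi^2)=O(1)$. Revenue is therefore

$$
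(T-\tau')r(q_f)+\tau'r(h)+O(\log c)=V_f+\tau r(h_0)+O(\log c),
$$

which equals (3) by Lemma 2.

If $e_0=2$, then $h_0=q_0$ and $L(0)=\phi(0)$, so (3) is $V(T,c)+O(\log c)$.

If $e_0>2$, then $q_0<q_f<\hat q$ for large $c$, and $\ell/\tau=h_0+O(c^{-1/2})$. For convex $d$, Proposition 2 gives the matching upper bound. Finally, $h_0<q_0$, so strict concavity gives $r(h_0)<r(q_0)+r'(q_0)(h_0-q_0)$. Multiplying by $L(-z)/q_0$ yields

$$
P(h_0)L(z)<p_0L(-z)-p_0(1-1/e_0)z=p_0\phi(z).
$$

Hence $\gamma<1$. ∎

**Proof of Theorem 4.** Near $p_0$, we have $D(d(p))\ge\kappa(p-p_0)^2$ and $g(p)\le C(p-p_0)^2$. Away from $p_0$, the first function is bounded away from zero and the second is bounded above. Thus $\bar\nu>\nu_0$.

Put $\nu_1=r'(h_0)>\nu_0$. Since $H'(r'(q))=-q$, the function $\Gamma$ decreases strictly on $[\nu_0,\nu_1]$, from $p_0\phi(z)$ to $P(h_0)L(z)$. The stated limit therefore lies in the stated interval.

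*Upper bound.* Fix $\nu_0<\nu<\min\{\bar\nu,\nu_1\}$, and let $\pi(p)=(p-\nu)d(p)$. The tangent to $\pi$ at $p_0$ has positive slope and exceeds $\pi(p)$ by

$$
D(d(p))-(\nu-\nu_0)g(p)\ge\kappa D(d(p)).
$$

Hence $\pi''(p_0)<0$. So $\pi$ is concave on a neighborhood of $p_0$, outside which the gap is bounded away from zero.

For large $c$, the tangent at $p_f$ also has positive slope and lies above $\pi$. On the neighborhood, this follows from concavity. Elsewhere on a bounded set, it follows from $p_f\to p_0$. At large prices, it follows from $\pi\le H(\nu)$.

Lemma 1 now gives $\mathbb E\pi(p_t)\le A(t)\pi(p_f)+(1-A(t))H(\nu)$ for every harmless policy. Integrating and adding $\nu c$ yields

$$
\tilde V\le V_f+\nu\ell+\tau H(\nu)=V_f+\Gamma(\nu)\sqrt c+O(1).
$$

Let $c\to\infty$ and then $\nu\uparrow\min\{\bar\nu,\nu_1\}$.

*Lower bound.* If $\bar\nu\ge\nu_1$, use Theorem 3. Otherwise fix $\nu\in(\bar\nu,\nu_1)$. Define $h_1\in(h_0,q_0)$ by $r'(h_1)=\nu$, and put $n=h_1L(-z)/q_0-L(z)>0$. Choose $p_1$ with $g(p_1)>0$ and $D(d(p_1))<(\nu-\nu_0)g(p_1)$.

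View $[0,T/2]$ as a circle. Independently of $\theta$, draw a uniformly placed arc $F$ of length $n\sqrt c/g(p_1)$. Each time in $[0,T/2]$ belongs to $F$ with the same probability $\alpha=O(c^{-1/2})$. Define $p_2$ by $\alpha p_1+(1-\alpha)p_2=p_f$. On $[0,T/2]$, replace the first term of (10) by $d(p_1)$ on $F$ and by $d(p_2)$ off $F$.

Both $p_2$ and $p_f$ equal $p_0+O(c^{-1/2})$, so $g$ and $D\circ d$ are $O(1/c)$ at these prices. Planned sales therefore fall by a deterministic amount $n\sqrt c+O(1)$. Planned revenue, before the last two terms of (10), falls by

$$
\nu_0n\sqrt c+|F|\,D(d(p_1))+O(1)\le\nu n\sqrt c+O(1).
$$

Add the saved units to the numerator of $h$, so that $h\to h_1$. Choose $\delta$ and $\Lambda$ to accommodate $d(p_1)$ as well.

The mean of the two planned prices is still $p_f$, and $F$ is independent of $\xi$. The harmlessness and revenue estimates in the proof of Theorem 3 therefore apply. They give

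$$
\liminf_{c\to\infty}\frac{\tilde V-V_f}{\sqrt c}\ge\frac{r(h_1)L(-z)}{q_0}-\nu n=\Gamma(\nu).
$$

Let $\nu\downarrow\bar\nu$. ∎

**Proof of Proposition 3.** The function $U$ is increasing and strictly concave. Replacing $r$ by $U$ in the proof of Proposition 2 bounds harmless welfare by

$$
(T-\tau)U(q_f)+\tau U(\ell/\tau).
$$

The same replacement in the revenue calculation for Theorem 3 shows that its policy attains this bound to within $O(\log c)$.

By Jensen's inequality and Lemma 3(a), the maximum over all policies is $TU(q_0)-O(\log c)$. Let $D_U$ be the gap between $U$ and its tangent at $q_0$. Since $(T-\tau)q_f+\ell=Tq_0$, the difference between $TU(q_0)$ and the harmless bound is

$$
(T-\tau)D_U(q_f)+\tau D_U(\ell/\tau).
$$

The first term is $O(1)$. The second is $\Theta(\sqrt c)$ because $\ell/\tau\to h_0<q_0$. ∎

## References

Chen N, Gallego G (2019) Welfare analysis of dynamic pricing. *Management Sci.* 65(1):139–151.

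Cohen MC, Elmachtoub AN, Lei X (2022) Price discrimination with fairness constraints. *Management Sci.* 68(12):8536–8552.

Daganzo CF, Garcia RC (2000) A Pareto improving strategy for the time-dependent morning commute problem. *Transportation Sci.* 34(3):303–311.

Dupuis N, Ivaldi M, Pouyet J (2015) A welfare assessment of revenue management systems. Working Paper TSE-547, Toulouse School of Economics.

Gallego G, van Ryzin G (1994) Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Sci.* 40(8):999–1020.

Hall JD (2018) Pareto improvements from Lexus Lanes: The effects of pricing a portion of the lanes on congested highways. *J. Public Econom.* 158:113–125.

Jaillet P, Podimata C, Zhou Z (2024) Grace period is all you need: Individual fairness without revenue loss in revenue management. arXiv:2402.08533.

Jasin S (2014) Reoptimization and self-adjusting price control for network revenue management. *Oper. Res.* 62(5):1168–1178.

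Maglaras C, Zeevi A (2003) Pricing and capacity sizing for systems with shared resources: Approximate solutions and scaling relations. *Management Sci.* 49(8):1018–1038.

McAfee RP, te Velde V (2008) Dynamic pricing with constant demand elasticity. *Production Oper. Management* 17(4):432–438.

Pang Z, Berman O, Hu M (2015) Up then down: Bid-price trends in revenue management. *Production Oper. Management* 24(7):1135–1147.

Rockafellar RT, Uryasev S (2000) Optimization of conditional value-at-risk. *J. Risk* 2(3):21–41.

van de Geer S (1995) Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23(5):1779–1801.

Wang Y, Wang H (2022) Constant regret resolving heuristics for price-based revenue management. *Oper. Res.* 70(6):3538–3557.

Waugh FV (1944) Does the consumer benefit from price instability? *Quart. J. Econom.* 58(4):602–614.

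Williams KR (2022) The welfare effects of dynamic pricing: Evidence from airline markets. *Econometrica* 90(2):831–858.

Willig RD (1978) Pareto-superior nonlinear outlay schedules. *Bell J. Econom.* 9(1):56–69.

Xu X, Hopp WJ (2009) Price trends in a dynamic pricing model with heterogeneous customers: A martingale perspective. *Oper. Res.* 57(5):1298–1302.
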